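\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\hX}{\hat{X}}

\begin{document}

\title{A Short Proof of the Cascade Source Coding Theorem with a Side Information ``Vending Machine''}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A side information ``vending machine'' (VM) is a memoryless measurement channel that a decoder steers by taking costly actions. Ahmadi, Choudhuri, Simeone and Mitra found the rate-distortion-cost region of a three-node cascade, with finite alphabets and memoryless sources, in which the first two nodes share a side information sequence and the last node measures that sequence through a VM. This paper gives a short, self-contained proof of their theorem, including the cardinality bound and the case of adaptive actions. The converse places the future noise of the VM in the auxiliary random variable. The required Markov chain and decoding function can then be read off directly, and the bound for the second hop is a telescoping sum. Achievability uses one sampling lemma, which is proved in full. Short proofs are also given for the cascade-broadcast regions of the same authors, where the broadcast message controls the actions and the reconstruction is either lossless or, with degraded side information, subject to a common reconstruction constraint.
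\end{abstract}

\section{Introduction}

Permuter and Weissman \cite{PW} proposed the side information ``vending machine'' (VM) as a model for a decoder that has to pay for its measurements. The decoder chooses an action for each source symbol, and the action determines both the channel through which the symbol is observed and the cost of observing it. The encoder's message must therefore guide the measurements as well as describe the source.

Ahmadi, Choudhuri, Simeone and Mitra \cite{ACSM} carried this model over to two hops. Node 1 observes $(X^n,Y^n)$ and sends a message to Node 2, which observes $Y^n$. Node 2 sends a message to Node 3, which measures $Y^n$ through a VM. Both receivers estimate $X^n$. The main theorem of \cite{ACSM} (Proposition 1 there) is a single-letter formula for the rate-distortion-cost region. Its extension (Proposition 4 there) says that the region is unchanged when actions may depend on earlier measurements. Our purpose is to simplify the proof of this theorem and of its companions for the cascade-broadcast model. The regions themselves are all due to \cite{ACSM}.

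\subsection{Related Work}

The cascade without actions was solved by Chia, Permuter and Weissman \cite{CPW}, whose intermediate node decodes a description and bins it again. The scheme outlined in \cite{ACSM} adds the action layer of \cite{PW}, and appeals to typicality encoding and the Wyner--Ziv theorem. We keep this architecture and change its analysis. General achievability theorems for acyclic networks have since been proved by typicality \cite{LC} and by the Poisson matching lemma \cite{LA,LL}. We need only a fixed-length form of the rejection sampling and hashing protocol of Braverman and Rao \cite[Sec.~4]{BR}. The use of exact sampling in place of covering and packing lemmas follows \cite{LA}.

The converse requires an auxiliary variable $U_i$ with two properties. It must be independent of the measurement $Z_i$ given the inputs of the VM, and together with $Z_i$ it must determine the $i$th estimate. In \cite{ACSM} and its conference version \cite{ASCM}, $U_i$ contains all measurements except $Z_i$. This gives the second property, but for adaptive actions it can destroy the first (Remark \ref{rem:gap}). The closest argument to ours is that of Ahmadi and Simeone \cite{AS} for a two-way model with adaptive actions. Their auxiliary contains past measurements and future source symbols, and they check conditional independence by $d$-separation. A one-sided auxiliary of this kind lacks the second property, so one has to prove a further Markov chain and replace the decoder, as is done in \cite[Theorem 3]{CPW}.

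Our converses use three known devices. The first is the representation of a channel as a function of its input and independent noise \cite[Appendix B]{EK}, which appears for VMs in \cite{Sim}. The second is the telescoping form of the Csisz\'ar sum identity \cite{Kra}. The third is to establish a Markov chain only for a limiting distribution, as in \cite{HWS}.

\subsection{Contributions}

We prove the five propositions of \cite{ACSM} and keep their numbering. Alphabets are finite throughout, as in the proofs given there. The simplifications are the following.
\begin{itemize}
\item \emph{Cascade converse} (Appendix A): We put the future noise of the VM into $U_i$. Both properties above then hold by inspection, with no conditional independence lemma and no change of decoder. The first rate bound takes one application of the chain rule. The second takes one identity and one inequality.
\item \emph{Achievability} (Secs. \ref{sec:region} and \ref{sec:cr}): Every decoding step is an instance of Lemma \ref{lem}. Averaged over the codebooks, the sampled sequences are exactly i.i.d., so the output of the VM is ordinary side information and no typicality lemma is needed. In the cascade-broadcast model, cutting one bit string in two replaces the six split rates and the Fourier--Motzkin elimination of \cite{ACSM}.
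\item \emph{Cascade-broadcast converse} (Appendix B): For degraded side information and common reconstruction, \cite{ACSM} derives four bounds by four separate chains of inequalities. We obtain these, and the three lossless bounds, by substitution into a single inequality. Fano's inequality is not used.
\item \emph{Adaptive actions} (Sec. \ref{sec:adaptive}): The same converses cover adaptive actions in the cascade model, and in the cascade-broadcast model with common reconstruction when Node 3 has no side information.
\end{itemize}
Beyond the basic properties of entropy, the proofs use only Markov's inequality, the weak law of large numbers, compactness, and the fact that a vertex of a polytope $\{q\ge0: Bq=b\}$ defined by $m$ equations has at most $m$ nonzero coordinates.

We write $X_i^j=(X_i,\ldots,X_j)$ and $X^n=X_1^n$, and $\emptyset$ stands for a constant random variable. A probability mass function (pmf) is identified by its arguments. Logarithms are binary and rates are nonnegative. The \emph{prefix of rate $r$} of a bit string consists of its first $\lfloor nr\rfloor$ bits.

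\section{Cascade Source Coding with a Side Information Vending Machine}

This section sets up the cascade problem, states the main theorem and proves its direct part.

\subsection{System Model}

The pairs $S_i=(X_i,Y_i)$ are i.i.d. with pmf $p(x,y)$. The VM is a memoryless channel $p(z|a,y)$: given $(S^n,A^i,Z^{i-1})$, the measurement $Z_i$ has pmf $p(\cdot|A_i,Y_i)$. The distortion measures $d_1,d_2$ and the action cost $\Lambda$ are nonnegative and bounded.

\begin{defn}\label{def:code}
A code of length $n$ and rates $(R_1,R_2)$ is a collection of maps
\begin{gather*}
M_1=g_1(X^n,Y^n),\qquad M_2=g_2(M_1,Y^n),\qquad A^n=\ell(M_2),\\
\hX_1^n=h_1(M_1,Y^n),\qquad \hX_2^n=h_2(M_2,Z^n),
\end{gather*}
where $M_j$ takes at most $2^{nR_j}$ values.
\end{defn}

\begin{defn}\label{def:region}
The region $\mathcal R(D_1,D_2,\Gamma)$ is the closure of the set of rates at which, for every $\epsilon>0$ and all large $n$, some code satisfies
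\begin{equation}\label{eq:op}
\frac1n\sum_{i=1}^n\E[d_j(X_i,\hX_{ji})]\le D_j+\epsilon\quad(j=1,2),\qquad
\frac1n\sum_{i=1}^n\E[\Lambda(A_i)]\le\Gamma+\epsilon .
\end{equation}
\end{defn}

It is convenient to draw the noise of the VM in advance. Let $N_1,\ldots,N_n$ be i.i.d. random tables, independent of $S^n$, with entries $N_i(a,y)\sim p(\cdot|a,y)$, and set
\begin{equation}\label{eq:table}
Z_i=N_i(A_i,Y_i).
\end{equation}
Each table takes finitely many values, and (\ref{eq:table}) gives every code its correct joint distribution.

\subsection{Rate-Distortion-Cost Region}\label{sec:region}

\begin{prop}[\cite{ACSM}]\label{p1}
A pair $(R_1,R_2)$ lies in $\mathcal R(D_1,D_2,\Gamma)$ if and only if there are a pmf
\begin{equation}\label{eq:joint}
p(x,y)\,p(\hat x_1,a,u|x,y)\,p(z|a,y)
\end{equation}
and a function $\hX_2=f(U,Z)$ such that
\begin{subequations}\label{eq:rates}
\begin{align}
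R_1&\ge I(X;\hX_1,A,U|Y),\label{eq:R1}\\
R_2&\ge I(X,Y;A)+I(X,Y;U|A,Z),\label{eq:R2}
\end{align}
\end{subequations}
and
\begin{equation}\label{eq:con}
\E[d_j(X,\hX_j)]\le D_j\quad(j=1,2),\qquad \E[\Lambda(A)]\le\Gamma .
\end{equation}
One may require $|\mathcal U|\le|\mathcal X||\mathcal Y||\mathcal A|+3$.
\end{prop}

Appendix A contains the converse and the cardinality bound. For achievability we use the following version of the protocol of \cite{BR}. A \emph{codebook} consists of a map $\phi:\mathcal V^n\to\mathcal W^n$ and an infinite binary \emph{label} for each word in $\mathcal W^n$.

\begin{lem}\label{lem}
For every conditional pmf $p(w|v)$ there are random codebooks, one for each $n$, with the following property. Let $(V^n,T^n)$ be i.i.d. with any fixed pmf $p(v,t)$ and independent of the codebook, and put $W^n=\phi(V^n)$. Then, on average over the codebook:
\begin{itemize}
\item[(i)] $(V^n,T^n,W^n)$ is i.i.d. with pmf $p(v,t)p(w|v)$;
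\item[(ii)] if $r>I(V;W|T)$, then $W^n$ can be decoded from the codebook, $T^n$ and the prefix of rate $r$ of its label, with error probability tending to zero.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Let $J=|\mathcal W|^n$ and draw points $(\omega_k,\theta_k)$, $k\ge1$, independently and uniformly from $\mathcal W^n\times[0,1]$. The label bits are fair coin tosses, independent of each other and of the points. Extend conditional pmfs to words as products. Set $\phi(v^n)=\omega_K$, where $K$ is the first $k$ with $\theta_k<p(\omega_k|v^n)$. A point passes this test and carries a given word $\omega$ with probability $p(\omega|v^n)/J$. Hence $\E[K]=J$ and $\phi(v^n)\sim p(\cdot|v^n)$, which proves (i).

For (ii), fix $\rho$ with $I(V;W|T)<\rho<r$. The decoder searches the list
\[
\mathcal L=\{\omega_k:\ k\le nJ,\ \theta_k<2^{n\rho}p(\omega_k|T^n)\}
\]
for a word with the received prefix. The points are independent of $T^n$, so $\E|\mathcal L|\le nJ\cdot2^{n\rho}/J=n2^{n\rho}$. The list contains $W^n$ unless $K>nJ$ or $p(W^n|V^n)>2^{n\rho}p(W^n|T^n)$. The labels are independent of $(\mathcal L,W^n)$, so any other word in the list has the received prefix with probability $2^{-\lfloor nr\rfloor}$. The error probability is therefore at most
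\[
\frac1n+\Pr\left[\frac1n\sum_{i=1}^n\log\frac{p(W_i|V_i)}{p(W_i|T_i)}>\rho\right]+n2^{n\rho-\lfloor nr\rfloor}.
\]
By (i), the summands are i.i.d. with mean $H(W|T)-H(W|V)=I(V;W|T)<\rho$. All three terms tend to zero.
\end{IEEEproof}

\begin{IEEEproof}[Achievability for Proposition \ref{p1}]
Since $\mathcal R$ is closed, we may assume that the inequalities (\ref{eq:rates}) are strict. Take independent codebooks for $p(a|s)$, $p(u|s,a)$ and $p(\hat x_1|s,a,u)$. Node 1 applies them in turn to obtain $A^n$, $U^n$ and $\hX_1^n$. Define $Z^n$ by (\ref{eq:table}) from this $A^n$, and put $\hX_{2i}=f(U_i,Z_i)$. Three applications of Lemma \ref{lem}(i), with $T=N$, show that these sequences and $S^n$ are jointly i.i.d. with pmf (\ref{eq:joint}).

Consider the following five decoding steps. In each row, the input of the codebook and the side information are independent of that codebook, so Lemma \ref{lem}(ii) applies.
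\[
\begin{array}{c|c|c|l}
\text{Node}&\text{word}&T&\text{prefix rate must exceed}\\\hline
2&A^n&Y&I(X;A|Y)\\
2&U^n&(Y,A)&I(X;U|Y,A)\\
2&\hX_1^n&(Y,A,U)&I(X;\hX_1|Y,A,U)\\\hline
3&A^n&\emptyset&I(X,Y;A)\\
3&U^n&(A,Z)&I(X,Y;U|A,Z)
\end{array}
\]
The first three thresholds add up to the right side of (\ref{eq:R1}), so Node 1 can send those prefixes. Having decoded the words, Node 2 knows their entire labels, and by (\ref{eq:R2}) it can send the last two prefixes. Node 3 decodes $A^n$, takes these actions, decodes $U^n$ and applies $f$. If none of the five steps errs, then, going down the table, the nodes obtain exactly the sequences defined above.

Let $\mathcal E$ be the event that a step errs, or that the empirical average of $d_1$, $d_2$ or $\Lambda$ along the i.i.d. sequences exceeds its mean by more than $\epsilon/2$. Then $\Pr[\mathcal E]\to0$. Fix codebooks for which the conditional probability of $\mathcal E$ is at most $\Pr[\mathcal E]$. Since $d_1,d_2,\Lambda$ are bounded, this deterministic code satisfies (\ref{eq:op}) for large $n$.
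\end{IEEEproof}

\section{Cascade-Broadcast Source Coding with a Side Information Vending Machine}

We now treat the second model of \cite{ACSM}, which has an extra link from Node 1 to both receivers. The two results below extend those of \cite{CAW} and \cite{ATSP}, respectively.

\subsection{System Model}

The source $X^n$ is i.i.d. with pmf $p(x)$. A memoryless VM $p(y,z|a,x)$ delivers $Y^n$ to Node 2 and $Z^n$ to Node 3. As before, we write $(Y_i,Z_i)=N_i(A_i,X_i)$ with i.i.d. tables independent of the source.

\begin{defn}\label{def:bc}
A code of length $n$ and rates $(R_1,R_2,R_b)$ is a collection of maps
\begin{gather*}
(M_1,M_b)=g_1(X^n),\qquad A^n=\ell(M_b),\qquad M_2=g_2(M_1,M_b,Y^n),\\
\hX_1^n=h_1(M_1,M_b,Y^n),\qquad \hX_2^n=h_2(M_2,M_b,Z^n),
\end{gather*}
where $M_j$ takes at most $2^{nR_j}$ values for $j\in\{1,2,b\}$. The region $\mathcal R(D_1,D_2,\Gamma)$ is as in Definition \ref{def:region}.
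\end{defn}

\subsection{Lossless Compression}

\begin{prop}[\cite{ACSM}]\label{p2}
Let $d_1,d_2$ be Hamming distortions. A triple $(R_1,R_2,R_b)$ lies in $\mathcal R(0,0,\Gamma)$ if and only if some pmf $p(x)p(a|x)p(y,z|a,x)$ with $\E[\Lambda(A)]\le\Gamma$ satisfies
\begin{subequations}\label{eq:L}
\begin{align}
R_b&\ge I(X;A),\label{eq:La}\\
R_1+R_b&\ge I(X;A)+H(X|A,Y),\label{eq:Lb}\\
R_2+R_b&\ge I(X;A)+H(X|A,Z).\label{eq:Lc}
\end{align}
\end{subequations}
\end{prop}

This is proved together with the next proposition.

\subsection{Lossy Compression with Common Reconstruction Constraint}\label{sec:cr}

The common reconstruction (CR) constraint of Steinberg \cite{Ste} adds to (\ref{eq:op}) the requirement that Node 1 have maps $\psi_1,\psi_2$ with
\begin{equation}\label{eq:cr}
\Pr[\psi_j(X^n)\ne\hX_j^n]\le\epsilon\qquad(j=1,2).
\end{equation}

\begin{prop}[\cite{ACSM}]\label{p3}
Suppose that the side information is degraded, that is, $p(y,z|a,x)=p(y|a,x)p(z|a,y)$. Under the CR constraint, $(R_1,R_2,R_b)$ lies in $\mathcal R(D_1,D_2,\Gamma)$ if and only if some pmf
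\begin{equation}\label{eq:jointbc}
p(x)\,p(a,\hat x_1,\hat x_2|x)\,p(y,z|a,x)
\end{equation}
satisfies (\ref{eq:con}) and
\begin{subequations}\label{eq:C}
\begin{align}
R_b&\ge I(X;A),\\
R_1+R_b&\ge I(X;A)+I(X;\hX_1,\hX_2|A,Y),\\
R_2+R_b&\ge I(X;A)+I(X;\hX_2|A,Z),\label{eq:Cc}\\
R_1+R_2+R_b&\ge I(X;A)+I(X;\hX_2|A,Z)+I(X;\hX_1|A,Y,\hX_2).\label{eq:Cd}
\end{align}
\end{subequations}
\end{prop}

Both converses are in Appendix B.

\begin{IEEEproof}[Achievability for Propositions \ref{p2} and \ref{p3}]
Assume that the inequalities (\ref{eq:C}) are strict. Node 1 samples $A^n$, $\hX_2^n$ and $\hX_1^n$, in this order, with three independent codebooks from Lemma \ref{lem}. Together with $X^n$ and the measurements that $A^n$ produces, they are i.i.d. with pmf (\ref{eq:jointbc}). By Lemma \ref{lem}(ii), the following prefix rates suffice:
\[
\begin{array}{ll}
r_0>I(X;A)&\text{for $A^n$ at either node},\\
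r_Y>I(X;\hX_2|A,Y)&\text{for $\hX_2^n$ at Node 2},\\
r_Z>I(X;\hX_2|A,Z)&\text{for $\hX_2^n$ at Node 3},\\
r_1>I(X;\hX_1|A,Y,\hX_2)&\text{for $\hX_1^n$ at Node 2}.
\end{array}
\]
Put $\tau=\max\{r_Y,\,r_Z-R_2\}$. By (\ref{eq:C}), the four rates can be chosen so that
\[
r_0<R_b,\qquad r_Z-R_2<R_b-r_0,\qquad r_0+\tau+r_1<R_b+R_1 .
\]
Node 1 concatenates the label prefixes of $A^n$, $\hX_2^n$ and $\hX_1^n$ of rates $r_0$, $\tau$ and $r_1$. It broadcasts as long an initial segment as fits in $M_b$ and sends the rest in $M_1$. Node 2 receives the whole string and decodes all three words. Node 3 receives the prefix for $A^n$, and a prefix for $\hX_2^n$ of rate $\min\{\tau,R_b-r_0\}\ge r_Z-R_2$. Node 2 sends it the next $\lfloor nR_2\rfloor$ bits of that label, so Node 3 decodes $\hX_2^n$. Rounding loses $O(1)$ bits, which the strict inequalities absorb.

Fix the codebooks as in Sec. \ref{sec:region}. Taking $\psi_j(X^n)$ to be the word $\hX_j^n$ sampled by Node 1 gives (\ref{eq:cr}).

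Degradedness was not used. The choice $\hX_1=\hX_2=X$ therefore covers Proposition \ref{p2}: in that case (\ref{eq:Cd}) follows from (\ref{eq:Cc}), and the other three inequalities are (\ref{eq:L}).
\end{IEEEproof}

\section{Adaptive Actions}\label{sec:adaptive}

Actions are called \emph{adaptive} \cite{CM} if they may depend on past measurements. In Definition \ref{def:code} this means $A_i=\ell_i(M_2,Z^{i-1})$. In Definition \ref{def:bc} it means $A_i=\ell_i(M_b,Y^{i-1})$, where, as in \cite{ACSM}, Node 3 is assumed to have no side information.

\begin{prop}[\cite{ACSM}]\label{p4}
Proposition \ref{p1} remains true with adaptive actions.
\end{prop}

\begin{prop}[\cite{ACSM}]\label{p5}
When $Z=\emptyset$, Proposition \ref{p3} remains true with adaptive actions.
\end{prop}

The codes constructed above are special cases of adaptive codes, so only the converses remain. Appendices A and B prove them.

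\begin{rem}\label{rem:gap}
The auxiliary used in \cite[Appendix A]{ACSM} contains $Z_{i+1}^n$, and for adaptive actions it need not satisfy (\ref{eq:joint}). For example, let $A$ be binary and let $Z=(A,C)$, where $C$ is a fresh fair bit. Take $n=2$, $A_1=0$ and $A_2=C_1$. Then $Z_2$ determines $Z_1$, although $H(Z_1|A_1,Y_1)=1$. The tables $N_{i+1}^n$ used in Appendix A below avoid this problem because they do not react to $Z_i$.
\end{rem}

\section{Concluding Remarks}

Once its noise is drawn in advance, the VM is a deterministic device, and both halves of the cascade theorem become short. In the direct part, exact sampling of the actions makes its output i.i.d. side information. In the converse, the future source symbols and tables allow it to be run forward from any time, whether or not the actions adapt. Like \cite{ACSM}, we do not treat adaptive actions in the cascade-broadcast model when both receivers have side information.

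\section*{Appendix A: Converse Proof for Propositions \ref{p1} and \ref{p4}}

Take a code, possibly adaptive, that satisfies (\ref{eq:op}). The triples $G_i=(X_i,Y_i,N_i)$ are i.i.d. Define
\[
U_i=(M_2,\,Z^{i-1},\,G_{i+1}^n).
\]
This variable has three properties.
\begin{enumerate}
\item $U_i$ determines $A_i=\ell_i(M_2,Z^{i-1})$.
\item $(U_i,Z_i)$ determines $Z^n$, through the recursion $Z_k=N_k(\ell_k(M_2,Z^{k-1}),Y_k)$ for $k>i$. Hence it determines $\hX_{2i}$.
\item $(S_i,U_i,\hX_{1i})$ is a function of $S^n$ and the tables other than $N_i$. Hence it is independent of $N_i$.
\end{enumerate}
Let $Q$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. Put $U=(U_Q,Q)$, and let every other symbol without a time index denote its value at time $Q$. Then $A$ is a function of $U$, $\hX_2$ is a function $f(U,Z)$, and $Z=N(A,Y)$ with $N$ independent of $(S,U,\hX_1)$. Thus (\ref{eq:joint}) holds, and (\ref{eq:op}) says that (\ref{eq:con}) holds up to $\epsilon$.

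\emph{First hop.} As in \cite{CPW}, we condition on enough to run both receivers. The tuple $(M_1,Y^n,N^n,X_{i+1}^n)$ determines $(Y_i,\hX_{1i},A_i,U_i)$, so
\begin{align*}
nH(X|Y)=H(X^n|Y^n,N^n)&\le H(M_1)+\sum_{i=1}^nH(X_i|M_1,Y^n,N^n,X_{i+1}^n)\\
&\le nR_1+nH(X|Y,\hX_1,A,U).
\end{align*}
This is (\ref{eq:R1}).

\emph{Second hop.} For $i<n$, the tuples $(U_i,Z_i)$ and $(U_{i+1},G_{i+1})$ consist of the same variables. Moreover, $(U_n,Z_n)=(M_2,Z^n)$, and $(U_1,G_1)$ has entropy $nH(G)$ because $M_2$ is a function of $G^n$. The following sum therefore telescopes:
\[
n[H(Z|U)-H(G|U)]=\sum_{i=1}^n[H(U_i,Z_i)-H(U_i,G_i)]=H(M_2,Z^n)-nH(G).
\]
Since $(M_2,Z^{i-1})$ determines $A_i$, the chain rule gives $H(M_2,Z^n)\le nR_2+nH(Z|A)$. Also, $I(G;U)=I(S;U)$ by property 3. Hence
\begin{align*}
R_2&\ge I(S;U)+H(Z|U)-H(Z|A)\\
&\overset{(a)}{=}I(S;A)+I(S;U|A)-I(Z;U|A)\\
&\overset{(b)}{=}I(S;A)+I(S;U|A,Z),
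\end{align*}
where $(a)$ holds because $A$ is a function of $U$, and $(b)$ because $I(S;U|A)=I(S,Z;U|A)$ under (\ref{eq:joint}). This is (\ref{eq:R2}).

\emph{Cardinality and limit.} Keep $f$, $p(x,y,a,\hat x_1|u)$ and $p(z|a,y)$ fixed, and vary the finitely many weights $p(u)\ge0$. Require that $p(x,y,a)$, the two expected distortions and $H(X|Y,\hX_1,A,U)$ keep their values. These are $|\mathcal X||\mathcal Y||\mathcal A|+3$ linear equations. They force the weights to sum to one, so they define a nonempty polytope. On it, the cost and the right side of (\ref{eq:R1}) are constant. The right side of (\ref{eq:R2}) equals
\[
I(S;A)+H(S|A,Z)-H(S|A,Z,U),
\]
where the first two terms are constant and the last is linear in the weights. It is thus minimized at a vertex, which has at most $|\mathcal X||\mathcal Y||\mathcal A|+3$ nonzero weights.

With $\mathcal U$ of this size, the pairs consisting of a pmf (\ref{eq:joint}) and a function $f$ form a compact set, on which all quantities in (\ref{eq:rates}) and (\ref{eq:con}) are continuous. A limit point as $\epsilon\to0$ satisfies (\ref{eq:rates}) and (\ref{eq:con}) exactly. The same compactness shows that the single-letter region is closed, so it contains $\mathcal R(D_1,D_2,\Gamma)$. \hfill$\blacksquare$

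\section*{Appendix B: Converse Proof for Propositions \ref{p2}, \ref{p3} and \ref{p5}}

Take a code that satisfies (\ref{eq:op}), where either the actions are not adaptive or $Z=\emptyset$. Symbols without a time index again denote values at an independent uniform time $Q$.

Let $M$ be any collection of messages that includes $M_b$, and let $R$ be its total rate. Let $V^n$ be any sequence determined by $(M,Z^n)$, and $W^n$ any sequence determined by $(M,Y^n,Z^n)$. We claim that
\begin{equation}\label{eq:master}
R\ge I(X;A)+I(X;V|A,Z)+I(X;W|A,Y,Z,V).
\end{equation}
Since the VM is memoryless and $(X^n,Y^{i-1})$ determines $A_i$,
\begin{align*}
\tfrac1nH(X^n,Y^n,Z^n)&=H(X)+H(Y,Z|X,A)\\
&=I(X;A)+H(Z|A)+H(Y|A,Z)+H(X|A,Y,Z).
\end{align*}
On the other hand,
\begin{align*}
\tfrac1nH(X^n,Y^n,Z^n)&\le\tfrac1n\bigl[H(M)+H(Z^n|M)+H(Y^n|M,Z^n)+H(X^n|M,Y^n,Z^n)\bigr]\\
&\le R+H(Z|A)+H(Y|A,Z,V)+H(X|A,Y,Z,V,W).
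\end{align*}
The last step expands each sequence by the chain rule and drops conditioning. For the $Y^n$ and $X^n$ terms it uses that $(M,Y^{i-1})$ determines $A_i$. For the $Z^n$ term, either $M$ determines $A_i$ or the term is zero. Comparing the two displays gives
\[
R\ge I(X;A)+I(X,Y;V|A,Z)+I(X;W|A,Y,Z,V),
\]
which implies (\ref{eq:master}).

We apply (\ref{eq:master}) with the following four choices. The second is allowed because $(M_b,M_1,Y^n)$ determines $M_2$.
\[
\begin{array}{l|c|c}
M&V&W\\\hline
M_b&\emptyset&\emptyset\\
(M_b,M_1)&\emptyset&(\hX_1,\hX_2)\\
(M_b,M_2)&\hX_2&\emptyset\\
(M_b,M_1,M_2)&\hX_2&\hX_1
\end{array}
\]
Let $\epsilon\to0$ along a sequence of codes for which the pmf of $(X,A,Y,Z,\hX_1,\hX_2)$ converges. By continuity, the limit satisfies (\ref{eq:con}) and these instances of (\ref{eq:master}). Its $(X,A,Y,Z)$-marginal has the form $p(x)p(a|x)p(y,z|a,x)$, because $N_i$ is independent of $(X^n,A_i)$.

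\emph{Lossless compression.} In the limit, $\hX_1=\hX_2=X$ with probability one. The first and third rows give (\ref{eq:La}) and (\ref{eq:Lc}). For non-adaptive actions, the proof of (\ref{eq:master}) is also valid with $Y$ and $Z$ exchanged. That version, with $M=(M_b,M_1)$, $V=\hX_1$ and $W=\emptyset$, gives (\ref{eq:Lb}).

\emph{Common reconstruction.} Replace each $\hX_j^n$ by $\psi_j(X^n)$. By (\ref{eq:cr}), this moves the single-letter pmf by at most $2\epsilon$ in total variation. The new pmf has the form (\ref{eq:jointbc}), again because $N_i$ is independent of $(X^n,A_i)$. Such pmfs form a closed set, so the limit also has this form. By degradedness, $Z$ is then independent of $(X,\hX_1,\hX_2)$ given $(A,Y)$, and can be deleted from the last term of (\ref{eq:master}). The four rows are now exactly the four inequalities (\ref{eq:C}).

In both cases the single-letter region is closed by compactness, so it contains $\mathcal R$. \hfill$\blacksquare$

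\end{document}
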